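\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Anonymous sharing conserves a pair's lead in solo time\\[2pt]
\large\mdseries A short proof of neutrality for two identical checkpointing jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical jobs alternate between a fixed amount of computing and a blocking
checkpoint write, and share power and storage at positive rates set by the
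number of users of each. Le Roux Tardif proved that the gap between their
checkpoints never changes, provided the write is shorter than the compute
interval. We give a shorter proof that needs no such proviso. Measure the
progress of a job by the time it would have needed to make that progress alone.
In this unit the two jobs have the same speed at every instant, so when one has
completed a cycle the other has too, and the motion repeats. The argument also
proves his conjecture on cycles with any number of phases, provided each phase
uses one resource whose rate is positive and depends only on that resource's
own occupancy. For two unequal jobs it shows that the return map is a rigid
rotation in solo time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Training jobs that checkpoint to the same storage system slow each other down
whenever their writes overlap, and one may ask whether these delays pull their
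schedules together. Pulse-coupled oscillators often do synchronise \cite{MS}.
Le Roux Tardif \cite{LRT} formulated a model of checkpointing in which a pair
does not. His main result, \emph{pair neutrality} \cite[Theorem~4]{LRT},
concerns two identical jobs with compute work $T$ and write volume $d<T$, on
resources that treat all their users alike. It says that the gap between the
starts of their writes is the same on every cycle, under any power cap.

The only earlier proof we know is the one in \cite{LRT}, and it has four steps.
An accounting lemma compares the sets of times at which the jobs write and
compute. An argument by contradiction, which uses $d<T$, shows that the jobs
compute simultaneously again and again. A two-case formula converts a
difference of work into a gap in time. Finally, each case is followed through a
cycle to check that neither job gains a write on the other. The range $d\ge T$
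is left open there, and the extension to more phases is stated as a conjecture.

We replace the four steps with a change of units. Two jobs on the same resource
are served at the same rate. Two jobs on different resources are each alone, so
each is served at its solo rate. If progress is counted in \emph{solo time},
their speeds are therefore always equal, and neutrality follows at once.

Several ingredients have precedents. Describing an oscillator by a phase that
advances uniformly in the absence of coupling is classical \cite{Winfree,MS}.
Following the service attained by the users of a shared server is the idea
behind virtual time in fair queueing \cite{DKS,PG}. The property of the rates
that we use is a two-customer form of balance in processor-sharing networks
\cite{BP}. Rajasekaran, Ghobadi, Kumar and Akella \cite{RGKA} represent
periodic training jobs on a circle, and show that unfair sharing can interleave
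jobs that collide under fair sharing; see also \cite{MLCC}. The closest
precedent is \cite[Lemma~3]{LRT}, which amounts to our conservation law at the
instants when both jobs compute. What we add is a coordinate in which that law
holds at \emph{every} instant, as an equality of speeds. This is what removes
the recurrence argument and the tracking of events. Our proofs invoke no result
from these works.

\paragraph{Contributions.} All statements concern the model of
\S\ref{sec:model}, or its extension in \S\ref{sec:open}.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \textbf{(Main theorem, new proof)} Two identical jobs move periodically
and keep their firing gap, for all $T,d>0$, every cap and every initial state
(\S\ref{sec:pair}).
\item \textbf{(Proposition, same argument)} For two unequal jobs, under any
cap, the return map is a rotation in solo time (\S\ref{sec:pair}).
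\item \textbf{(Theorem, same argument)} Neutrality of an identical pair holds
for any finite number of exclusive phases, if each resource has positive rates
that depend only on its own occupancy. This is Conjecture~17 of \cite{LRT} for
such resources (\S\ref{sec:open}).
\item \textbf{(Theorem, added hypothesis)} We also give a brief derivation of
the other theorem of \cite{LRT}, the diagonal map for $N$ overlapping writers
under a cap that does not bind. It requires that no job fire again before the
burst is over. That condition is absent from the original statement, and an
example shows that it cannot be omitted (\S\ref{sec:nbody}).
\end{enumerate}

\paragraph{Scope.} The proof of the main theorem consists of
Definition~\ref{def:solo}, Lemma~\ref{lem:speed} and the proof of
Theorem~\ref{th:pair}. The later sections play no part in it. We make no claim
about the long-run behaviour of three or more jobs, or about measured systems.

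\section{Model}
\label{sec:model}

The model is that of \cite{LRT}.

\begin{definition}[Fleet]
Each of $N$ jobs alternates between a \emph{compute} phase, in which job $i$
performs work $T_i>0$, and a \emph{write} phase, in which it drains a volume
$d_i>0$. A job \emph{fires} when it starts a write, and $s_i^k$ is the $k$-th
firing time of job $i$ in $[0,\infty)$. The \emph{state} lists the current phase
of each job and the amount left to do in it. The initial state is arbitrary.
\end{definition}

\begin{assumption}[Exclusive phases]
\label{as:block}
At each instant a job is in exactly one phase, and progresses in that phase
only.
\end{assumption}

\begin{assumption}[Anonymous rates]
\label{as:anon}
When $n$ jobs compute, each works at rate $v_n:=\min\{1,C/n\}$, where
$C\in(0,\infty]$ is the power cap. When $n$ jobs write, each drains at rate
$r_n:=f(n)/n$, where $0<f(n)\le n$ and $f(1)=1$.
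\end{assumption}

\begin{assumption}[Fixed work]
\label{as:fixed}
The amounts $T_i$ and $d_i$ are the same on every cycle.
\end{assumption}

\noindent Taking $C=\infty$ or $f(n)=n$ switches off one kind of contention, so
every combination of the two resources is included. The rates take finitely
many positive values and are constant between changes of phase. Hence a bounded
time interval contains finitely many such changes, and the state at any instant
determines the whole future. Simultaneous changes of phase are made together.

\begin{definition}[Gap and return map]
\label{def:gap}
For $N=2$ the \emph{firing gap} is $\delta_k:=s_2^k-s_1^k$. While job $i$
computes, let $k_i$ be its number of completed writes and $x_i$ the work done
in its current phase. A \emph{section} consists of the states in which both
jobs compute and $k_1-k_2$ has a prescribed value. Its states are taken modulo
a common translation of $x_1$ and $x_2$, so they are described by $x_1-x_2$.
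The \emph{return map} $F$ sends one visit to the section to the next.
\end{definition}

\section{Order two: both jobs have the same speed}
\label{sec:pair}

A job running alone computes at rate $v_1$ and writes at rate $1$. We use these
two rates to put both kinds of progress on one scale.

\begin{definition}[Solo time]
\label{def:solo}
The \emph{position} of job $i$ is
\[
u_i(t):=\frac{\text{work computed by time }t}{v_1}
        +\bigl(\text{volume drained by time }t\bigr),
\]
both totals being counted from the start of the job's current or latest compute
phase at time $0$. A full cycle adds $P_i:=T_i/v_1+d_i$ to the position. The
residue of $u_i$ modulo $P_i$ encodes the state of job $i$: it computes on
$[0,T_i/v_1)$, fires at $T_i/v_1$, and writes on $[T_i/v_1,P_i)$.
\end{definition}

\begin{lemma}[Equal speeds]
\label{lem:speed}
For $N=2$, under Assumptions~\ref{as:block}--\ref{as:fixed}, the lead
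$u_1-u_2$ is constant in time.
\end{lemma}

\begin{proof}
The positions are continuous and piecewise linear. Between changes of phase,
\begin{equation}
\dot u_1=\dot u_2=
\begin{cases}
v_2/v_1 & \text{if both jobs compute},\\
r_2     & \text{if both jobs write},\\
1       & \text{otherwise, since each is then alone on its resource}.
\end{cases}
\label{eq:speed}
\end{equation}
So $u_1-u_2$ is continuous with slope zero on each piece.
\end{proof}

\begin{theorem}[Pair neutrality]
\label{th:pair}
Let two identical jobs ($T_i=T$, $d_i=d$) run under
Assumptions~\ref{as:block}--\ref{as:fixed}, with any $T,d>0$ and any cap $C>0$.
From every initial state the motion is periodic, and each job fires once per
period. In particular $\delta_{k+1}=\delta_k$ for all $k$, and the return map
$F$ of any section is the identity.
\end{theorem}

\begin{proof}
Put $P:=P_1=P_2$. The speeds \eqref{eq:speed} are bounded away from zero, so at
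some time $\Pi>0$ the position $u_1$ has grown by exactly $P$. By
Lemma~\ref{lem:speed}, so has $u_2$. Each job has thus fired once in $[0,\Pi)$
and is back in its initial state. The state determines the future, so the
motion repeats with period $\Pi$. Hence $s_i^{k+1}=s_i^k+\Pi$ for both jobs,
and $\delta_{k+1}=\delta_k$.

A period adds one to both $k_1$ and $k_2$, so a section that is visited is
visited again. On it, $u_1-u_2=(k_1-k_2)P+(x_1-x_2)/v_1$. By
Lemma~\ref{lem:speed}, $x_1-x_2$ is then the same at every visit.
\end{proof}

\begin{remark}[The hypothesis $d<T$]
\label{rem:dT}
Theorem~\ref{th:pair} contains \cite[Theorem~4]{LRT} and settles the case
$d\ge T$ raised in \cite[Remark~5]{LRT}. The existence of instants at which
both jobs compute, which is where that paper uses $d<T$, can also be read off.
If $d<T/v_1$, and so in particular if $d<T$, the compute arc covers more than
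half of the circle $\mathbb R/P\mathbb Z$. It therefore meets its translate by
the lead $u_1-u_2$, and every trajectory visits a section.
\end{remark}

Lemma~\ref{lem:speed} did not require the jobs to be identical, so it also
describes an unequal pair.

\begin{proposition}[Unequal jobs: a rigid rotation]
\label{prop:rot}
Let $N=2$ under Assumptions~\ref{as:block}--\ref{as:fixed}, with arbitrary
$T_i$, $d_i$ and $C$. Let $y_k\in\mathbb R/P_2\mathbb Z$ be the position of job
$2$ at the $k$-th firing of job $1$. Then
\[
y_{k+1}=y_k+P_1 \pmod{P_2}.
\]
This map preserves distances, so none of its orbits attracts or repels its
neighbours.
\end{proposition}

\begin{proof}
Between consecutive firings of job $1$, the position $u_1$ grows by $P_1$. By
Lemma~\ref{lem:speed}, so does $u_2$.
\end{proof}

\section{Order three: one burst of \texorpdfstring{$N$}{N} writers}
\label{sec:nbody}

With three jobs, one may be alone on its resource while the others share, and
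the speeds need no longer agree. Users of the same resource still have a common
clock, the virtual time of \cite{DKS,PG}. It gives the formula of
\cite[Theorem~8 and Proposition~12]{LRT}, under one further hypothesis.

\begin{theorem}[Diagonal map for a burst]
\label{th:nbody}
Let $N$ identical jobs run under Assumptions~\ref{as:block}--\ref{as:fixed}
with $C\ge N$. Suppose all are computing just before time $s_1$, and next fire
at times $s_1<\dots<s_N<s_1+d$. For $1\le j<N$ put $a_j:=s_{j+1}-s_j$ and
$\lambda_j:=r_j/r_{N-j}$, and assume
\begin{equation}
\sum_{j=1}^{N-1}\lambda_j a_j\le T .
\label{eq:norefire}
\end{equation}
Then the intervals between the following firings are $a_j'=\lambda_j a_j$.
Moreover $\prod_j\lambda_j=1$, and $\lambda_j=(N-j)/j$ when $f\equiv1$.
\end{theorem}

\begin{proof}
For the moment let each job write once only. Let $V(t)$ be the integral over
$[s_1,t]$ of $r_n$, where $n$ is the current number of writers and $r_0:=1$.
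Job $j$ finishes at the time $t_j$ given by $V(t_j)=V(s_j)+d$. Thus
$t_1<\dots<t_N$, and $r_n\le1$ gives $t_1\ge s_1+d>s_N$. There are therefore
$j$ writers on $[s_j,s_{j+1})$ and $N-j$ on $[t_j,t_{j+1})$, so
\[
r_{N-j}\,(t_{j+1}-t_j)=V(t_{j+1})-V(t_j)=V(s_{j+1})-V(s_j)=r_j\,a_j .
\]
By \eqref{eq:norefire}, $t_N\le t_1+T$. Since $C\ge N$, a compute phase lasts
exactly $T$. No second write can then begin before $t_N$, so suppressing those
writes changed none of the $t_j$. Job $j$ fires again at $t_j+T$, which gives
$a_j'=\lambda_ja_j$. The last two assertions follow from the definition of
$\lambda_j$.
\end{proof}

\begin{remark}[The added hypothesis]
Condition \eqref{eq:norefire} is not stated in \cite{LRT}, and the formula can
fail without it. Take $N=3$, $T=1$, $d=0.9$, $f\equiv1$, and firing times $0$,
$0.8$, $0.85$. Job $1$ finishes at $1.075$, when job $2$ has $0.8$ left to
drain. It fires again at $2.075$, when job $2$ has $0.3$ left. Three jobs now
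write, so job $2$ finishes at $2.975$. Hence $a_1'=1.9$, whereas
$\lambda_1a_1=1.6$. The condition holds automatically if $f\equiv1$ and
$(N-1)d\le T$, because then $\sum_j\lambda_ja_j\le(N-1)\sum_ja_j<T$.
\end{remark}

\section{Limitations}
\label{sec:limits}

\subsection{Unequal jobs, measured in real time}

Proposition~\ref{prop:rot} is a statement in solo time. The firing gap of an
unequal pair is measured in real time, and its increment need not be constant.
Take the example of \cite[\S8.1]{LRT}: $T_1=T_2=1$, $d_1=0.2$, $d_2=0.4$ and
$C=1.2$. Suppose job $2$ is computing when job $1$ fires, with solo time $z$ to
go before its own firing. By \eqref{eq:speed} the gap is
\[
\theta(z)=\min\{z,d_1\}+\frac{v_1}{v_2}\max\{z-d_1,0\}.
\]
One cycle replaces $z$ by $z+P_2-P_1=z+0.2$. The gaps $0.05$, $0.10$, $0.15$
thus become $0.283$, $0.367$, $0.450$ to three decimals, the values obtained
numerically in that paper. The dependence on the gap observed there is a
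rotation seen through the nonlinear coordinate $\theta$, and it cannot produce
an attracting orbit.

\subsection{Rates that look at other resources}
\label{sec:cross}

Suppose more generally that a job in phase $p$ has rate $b_{pq}>0$ while its
partner is in phase $q$. If work in phase $p$ is divided by a constant $c_p>0$,
the two speeds agree at all times provided that
\begin{equation}
b_{pq}/c_p=b_{qp}/c_q\qquad\text{for all }p,q .
\label{eq:balance}
\end{equation}
When the $c_p$ are the solo rates, this is the balance property of \cite{BP}
for two customers. With two phases, \eqref{eq:balance} is always solved by
$c_1=b_{12}$ and $c_2=b_{21}$. Our proof therefore also covers the variant of
\cite[Remark~6]{LRT} in which writers consume power.

With three phases neutrality can fail. Give each phase unit work and its own
resource. Let all rates be $1$, except that a job in phase $2$ runs at rate
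$1/2$ while its partner is in phase $1$. Start both jobs in phase $1$, with a
lead $0<z<1$. After the leader enters phase $2$, it advances by $z/2$ in the
time the follower needs to get there. Both then run at rate $1$ until they are
together in phase $1$ again. The lead is halved on every cycle, and the pair
tends to synchrony.

\section{Relation to the conjecture of Le Roux Tardif}
\label{sec:open}

Conjecture~17 of \cite{LRT} asserts that pair neutrality persists for identical
units with any number of exclusive phases and of anonymous memoryless
resources, assuming that the section recurs. We take the rate of a resource to
depend on its own number of users, as in Definition~2 of that paper, and to be
positive, as in its Assumption~2. The conjecture then holds, and no assumption
of recurrence is needed.

\begin{theorem}[Any number of phases]
\label{th:many}
Let two identical units cycle through phases $1,\dots,m$, one at a time, firing
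at the start of a designated phase. Phase $p$ requires a fixed amount $W_p>0$
of service from a resource $\rho(p)$, and different phases may use the same
resource. A resource $\rho$ with $n$ users serves each at a rate
$R_\rho(n)>0$. Then from every initial state the motion is periodic, each unit
fires once per period, and the firing gap is constant. The return map is the
identity on any section where both units are in phase $1$ with a prescribed
difference in completed cycles.
\end{theorem}

\begin{proof}
Define $u_i$ as the total service received by unit $i$, counted from a start of
phase $1$, with service from $\rho$ divided by $R_\rho(1)$. A cycle adds
$P:=\sum_pW_p/R_{\rho(p)}(1)$, and $u_i$ modulo $P$ encodes the state of the
unit. If the units are on different resources, both speeds are $1$. If they are
on the same resource $\rho$, whether or not in the same phase, both speeds are
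$R_\rho(2)/R_\rho(1)$. So $u_1-u_2$ is constant and the speeds are bounded away
from zero. The proof of Theorem~\ref{th:pair} now applies, with
$R_{\rho(1)}(1)$ in place of $v_1$ and $k_i$ counting completed cycles.
\end{proof}

\noindent Neither condition on the rates can simply be dropped. The example of
\S\ref{sec:cross} shows what can happen when a resource responds to the
occupancy of another. A resource with $R_\rho(1)=0<R_\rho(2)$ is a barrier: a
leader that reaches it first waits there for its follower, and the lead is
erased.

\section{Conclusion}

Under anonymous sharing, contention slows both members of a pair by the same
factor at the same instants. Counted in solo time, their lead is therefore
constant. For identical jobs this makes the motion periodic and gives pair
neutrality, whatever the write duration and the cap.

{\footnotesize
\begin{thebibliography}{9}

\bibitem{BP}
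T.~Bonald and A.~Prouti\`ere.
Insensitivity in processor-sharing networks.
\emph{Performance Evaluation}, 49:193--209, 2002.

\bibitem{DKS}
A.~Demers, S.~Keshav and S.~Shenker.
Analysis and simulation of a fair queueing algorithm.
In \emph{Proceedings of ACM SIGCOMM}, 1989.

\bibitem{LRT}
B.~Le Roux Tardif.
Anonymous sharing is pairwise phase-blind.
arXiv:2607.28377, 2026.

\bibitem{MS}
R.~E. Mirollo and S.~H. Strogatz.
Synchronization of pulse-coupled biological oscillators.
\emph{SIAM Journal on Applied Mathematics}, 50:1645--1662, 1990.

\bibitem{PG}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services
networks: the single-node case.
\emph{IEEE/ACM Transactions on Networking}, 1:344--357, 1993.

\bibitem{RGKA}
S.~Rajasekaran, M.~Ghobadi, G.~Kumar and A.~Akella.
Congestion control in machine learning clusters.
In \emph{Proceedings of the 21st ACM Workshop on Hot Topics in Networks}, 2022.

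\bibitem{Winfree}
A.~T. Winfree.
Biological rhythms and the behavior of populations of coupled oscillators.
\emph{Journal of Theoretical Biology}, 16:15--42, 1967.

\bibitem{MLCC}
A.~A. Zabreyko, S.~Narang, S.~Rajasekaran and M.~Ghobadi.
MLCC: a congestion control technique to accelerate ML training.
arXiv:2402.09589.

\end{thebibliography}}

\end{document}
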